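# A SHORT PROOF OF DUALITY FOR FIRST-ORDER UNDIVIDED INCLUSIONS, WITH A CORRECTION FOR ADJOINT ARCS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the duality theorem of Mahmudov and Mastaliyeva for convex first-order differential inclusions (DFIs) with undivided endpoint constraints and state constraints. The dual functional consists of four infima, and the optimality conditions say that the trajectory attains all four. One substitution therefore yields dual optimality, primal optimality and, when there is no duality gap, the converse. Only the definitions and the product rule are used. For absolutely continuous adjoint arcs, the theorem holds with its original functional and conditions. For arcs of bounded variation, we show that the printed statement is false, and we prove it once the singular part of the arc is taken into account.

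**Keywords:** Differential inclusion, duality, locally adjoint mapping, Euler-Lagrange inclusion, state constraints, bounded variation.

**AMS Subject Classification:** 34A60, 49N15, 90C46.

## 1. Introduction

This note concerns the Mayer problem

$$\text{minimize } f[x]:=f(x(0),x(T)), \tag{1}$$

$$\text{(PC)}\qquad x'(t)\in F(x(t),t)\quad\text{for a.e. } t\in[0,T], \tag{2}$$

$$(x(0),x(T))\in S,\qquad x(t)\in D(t)\quad\text{for all } t\in[0,T]. \tag{3}$$

The function $f:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ and the sets $\operatorname{gph}F(\cdot,t)\subseteq\mathbb R^{2n}$, $S\subseteq\mathbb R^{2n}$, $D(t)\subseteq\mathbb R^n$ are convex. An absolutely continuous arc is *feasible* if it satisfies (2), (3) and has finite cost. We assume throughout that a feasible arc exists.

In the paper [4], Mahmudov and Mastaliyeva construct a dual problem for (PC) by discrete approximation. Their main result [4, Theorem 8.1] asserts that dual variables satisfying the Euler-Lagrange, maximum and transversality conditions along an optimal arc solve this dual problem. The proof first establishes weak duality. It then obtains equality in a second computation, which passes through the Hamiltonian and rests on Theorems 1.27 and 2.1 of the book [2]. Sufficiency for (PC) is proved separately [4, Theorem 5.1], and the converse is asserted without details. The paper [3] follows the same route for higher-order DFIs with absolutely continuous adjoint arcs. For earlier work on duality for DFIs with state constraints, see [1].

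Adding conjugacy inequalities, integrating by parts and examining the case of equality is Rockafellar's method for convex problems of Bolza [6]. The idea of charging the singular part of an adjoint arc to the state constraint is also his [7]. The shortest version of this argument that we know for arcs of bounded variation is that of Pennanen and Perkkiö [5, Theorem 4.1]. It uses normal integrands, recession functions, regularity of the domain of the Hamiltonian, and a theorem on subgradients of saddle functions.

We claim no novelty for these ideas. The simplification here is that, for (PC), the case of equality needs no argument of its own: term by term, it is the definition of the optimality conditions. The Hamiltonian and all theorems of convex analysis drop out, and one computation replaces the separate proofs of weak duality, equality of values, sufficiency and the converse. No closedness, continuity or measurability is required of the data.

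Our statements differ from [4] in one necessary respect. That paper admits adjoint arcs of bounded variation, but its conditions and integrals involve only their almost everywhere derivatives. Read literally in this way, Theorems 5.1 and 8.1 of [4] are false.

The note is arranged as follows.

Section 2 recalls the dual problem and the optimality conditions.

Section 3 contains the basic computation and proves both theorems for absolutely continuous adjoint arcs.

Section 4 deduces their corrected form for all arcs of bounded variation.

Section 5 gives three examples. They show that a correction is needed, that jumps of the adjoint arc do occur, and that the converse requires equality of the optimal values.

## 2. Needed facts and the dual problem

We use the notation of [2, 4]. For a set $C$ and for a fixed $t$, which we suppress, put

$$W_C(z^*)=\sup_{z\in C}\langle z,z^*\rangle,\qquad f^*(z^*)=\sup_z\{\langle z,z^*\rangle-f(z)\},$$

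$$M_F(x^*,y^*)=\inf\{\langle a,x^*\rangle-\langle b,y^*\rangle:(a,b)\in\operatorname{gph}F\}.$$

The cone of tangent directions to a convex set $C$ at $z\in C$ is generated by $C-z$. Its dual cone, the subdifferential and the locally adjoint mapping (LAM) are thus given by

$$
\begin{aligned}
K_C^*(z)&=\{z^*: z\text{ minimizes }\langle\cdot,z^*\rangle\text{ on }C\},\\
\partial f(z)&=\{z^*: z\text{ minimizes }f-\langle\cdot,z^*\rangle\},\\
F^*(y^*;(x,y))&=\{x^*:(x^*,-y^*)\in K^*_{\operatorname{gph}F}(x,y)\}.
\end{aligned}\tag{4}
$$

By a *quadruple* we mean $q=(x^*(\cdot),v^*(\cdot),\mu_0^*,\mu_T^*)$, where $x^*:[0,T]\to\mathbb R^n$ has bounded variation, $v^*:[0,T]\to\mathbb R^n$ is any function, and $\mu_0^*,\mu_T^*\in\mathbb R^n$. We write $x^{*\prime}$ for the almost everywhere derivative of $x^*$, which is integrable.

**Definition 2.1.** A quadruple $q$ is *admissible* if the function

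$$m_q(t)=M_F\big(-x^{*\prime}(t)-v^*(t),x^*(t)\big)-W_{D(t)}(-v^*(t))$$

is Lebesgue measurable. For such $q$, put

$$J^*[q]=-f^*\big(x^*(0)+\mu_0^*,\ \mu_T^*-x^*(T)\big)-W_S(-\mu_0^*,-\mu_T^*)+\int_0^T m_q(t)\,dt.$$

Problem (PC\*) is to maximize $J^*$ over the admissible quadruples with absolutely continuous $x^*$.

We shall see that $m_q$ has an integrable majorant, so that $J^*[q]\in[-\infty,+\infty)$ is well defined.

**Definition 2.2.** A feasible arc $x$ and a quadruple $q$ satisfy conditions (a)-(c) if

(a) $-x^{*\prime}(t)-v^*(t)\in F^*\big(x^*(t);(x(t),x'(t)),t\big)$ and $v^*(t)\in K^*_{D(t)}(x(t))$ for a.e. $t$;

(b) $x'(t)$ maximizes $\langle\cdot,x^*(t)\rangle$ on $F(x(t),t)$ for a.e. $t$;

(c) $\big(x^*(0)+\mu_0^*,\ \mu_T^*-x^*(T)\big)\in\partial f(x(0),x(T))$ and $(\mu_0^*,\mu_T^*)\in K_S^*(x(0),x(T))$.

These are the conditions of [4], with the elements of the two dual cones named as in the proof of Theorem 8.1 there.

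Finally, for an absolutely continuous $x$ and an arc $x^*$ of bounded variation, set

$$R(x,x^*)=\langle x(T),x^*(T)\rangle-\langle x(0),x^*(0)\rangle-\int_0^T\big[\langle x,x^{*\prime}\rangle+\langle x',x^*\rangle\big]\,dt. \tag{5}$$

By the product rule, $R(x,x^*)=0$ whenever $x^*$ is absolutely continuous.

## 3. Duality and sufficiency for convex DFIs

**Proposition 3.1.** *For every feasible arc $x$ and every admissible quadruple $q$,*

$$J^*[q]\le f[x]+R(x,x^*). \tag{6}$$

*A quadruple $q$ satisfies (a)-(c) with $x$ if and only if it is admissible and equality holds in (6).*

*Proof.* The terms $-f^*$, $-W_S$, $M_F$ and $-W_{D(t)}$ of $J^*[q]$ are, respectively,

$$\inf_{(a,b)\in\mathbb R^{2n}}\big\{f(a,b)-\langle a,x^*(0)+\mu_0^*\rangle-\langle b,\mu_T^*-x^*(T)\rangle\big\},\qquad \inf_{(a,b)\in S}\big\{\langle a,\mu_0^*\rangle+\langle b,\mu_T^*\rangle\big\}, \tag{7}$$

$$\inf_{(a,b)\in\operatorname{gph}F(\cdot,t)}\big\{-\langle a,x^{*\prime}(t)+v^*(t)\rangle-\langle b,x^*(t)\rangle\big\},\qquad \inf_{a\in D(t)}\langle a,v^*(t)\rangle. \tag{8}$$

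Substitute $(a,b)=(x(0),x(T))$ in (7) and $(a,b)=(x(t),x'(t))$ in (8). The multipliers $\mu_0^*,\mu_T^*,v^*$ cancel. Hence the sum of the infima (7) is at most

$$f[x]+\langle x(T),x^*(T)\rangle-\langle x(0),x^*(0)\rangle,$$

and the sum $m_q(t)$ of the infima (8) is almost everywhere at most the integrable function

$$-\langle x(t),x^{*\prime}(t)\rangle-\langle x'(t),x^*(t)\rangle. \tag{9}$$

Integrating and adding gives (6).

Both bounds are finite. So equality holds in (6) exactly when the substituted points attain the infima (7) and, for a.e. $t$, the infima (8). By the definitions (4), these are conditions (c) and (a). Condition (b) follows from (a) on fixing $a=x(t)$ in the first infimum of (8). Admissibility also follows from (a), since $m_q$ then equals (9) almost everywhere. □

**Theorem 3.1.** *Let $\tilde x$ be feasible, and let $\tilde q$ be a quadruple whose adjoint arc is absolutely continuous. The following are equivalent:*

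(i) *$\tilde x$ and $\tilde q$ satisfy (a)-(c);*

(ii) *$\tilde x$ solves* (PC), *$\tilde q$ solves* (PC\*), *and the two optimal values are equal.*

*Proof.* Here $R=0$. If (i) holds, Proposition 3.1 gives

$$J^*[q]\le f[\tilde x]=J^*[\tilde q]\le f[x] \tag{10}$$

for every feasible $x$ and every $q$ competing in (PC\*), which proves (ii). If (ii) holds, then (6) is an equality for $\tilde x,\tilde q$, and (i) follows. □

In particular, once one pair satisfies (a)-(c), every pair of optimal solutions does.

**Corollary 3.1.** *A feasible arc $\tilde x$ solves* (PC) *if some absolutely continuous $x^*$ satisfies*

$$-x^{*\prime}(t)\in F^*\big(x^*(t);(\tilde x(t),\tilde x'(t)),t\big)+K^*_{D(t)}(\tilde x(t))\quad\text{a.e.},$$

$$(x^*(0),-x^*(T))\in\partial f(\tilde x(0),\tilde x(T))-K_S^*(\tilde x(0),\tilde x(T)).$$

*Proof.* Choose elements $v^*(t)$ and $(\mu_0^*,\mu_T^*)$ of the dual cones that realize these inclusions. The choice need not be measurable. Then (a) and (c) hold, hence so does (b), and Theorem 3.1 applies. □

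**Remark 3.1.** For absolutely continuous adjoint arcs, Theorem 3.1 and Corollary 3.1 contain Theorems 8.1 and 5.1 of [4]. In that paper $v^*$ has bounded variation, and the two terms of $m_q$ are integrated separately. For such $v^*$, the substitution in (8) gives each term its own integrable majorant, which it equals under (a). Thus $J^*$ extends the functional of [4] to a larger class, and a maximizer lying in the smaller class is also a maximizer there.

**Remark 3.2.** Convexity served only to identify (4) with the usual notions. If (4) is taken as the definition, all the proofs apply to nonconvex data.

## 4. Duality with adjoint arcs of bounded variation

Let $x_s^*(t)=x^*(t)-x^*(0)-\int_0^t x^{*\prime}(\tau)\,d\tau$ be the singular part of $x^*$, including its jumps. Integration by parts for Riemann-Stieltjes integrals turns (5) into

$$R(x,x^*)=\int_0^T\langle x(t),dx_s^*(t)\rangle.$$

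This is the term omitted in [4]. Let $\mathcal D$ be the set of absolutely continuous arcs $y$ with $y(t)\in D(t)$ for all $t$. Following the idea of [7], put

$$\sigma(x^*)=\sup_{y\in\mathcal D}\int_0^T\langle y(t),dx_s^*(t)\rangle,\qquad \widehat J[q]=J^*[q]-\sigma(x^*).$$

Problem $(\mathrm{PC}^*_{BV})$ is to maximize $\widehat J$ over all admissible quadruples. To (a)-(c) we add the condition

(d) $\displaystyle\int_0^T\langle y(t)-x(t),dx_s^*(t)\rangle\le0$ for all $y\in\mathcal D$.

It holds, for instance, if the density of the measure $-dx_s^*$ with respect to $|dx_s^*|$ lies in $K^*_{D(t)}(x(t))$ for $|dx_s^*|$-almost every $t$. If $x^*$ is absolutely continuous, then (d) is automatic and $\widehat J[q]=J^*[q]$.

**Theorem 4.1.** *A feasible arc $\tilde x$ and a quadruple $\tilde q$ satisfy (a)-(d) if and only if $\tilde x$ solves* (PC), *$\tilde q$ solves $(\mathrm{PC}^*_{BV})$, and the two optimal values are equal.*

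*Proof.* Every feasible $x$ belongs to $\mathcal D$. Hence, by (6), for every admissible $q$,

$$\widehat J[q]\le J^*[q]-R(x,x^*)\le f[x].$$

Equality holds throughout exactly when (a)-(c) hold and $\sigma(x^*)=R(x,x^*)$, which is (d). Now conclude as in Theorem 3.1, with $\widehat J$ in place of $J^*$ in (10). □

In the same way, Corollary 3.1 extends to arcs $x^*$ of bounded variation that satisfy (d) with $\tilde x$.

## 5. Duality in some scalar problems

In all three examples $n=1$.

### 5.1. The singular part cannot be ignored.

Let $T=1$, $F\equiv\{0\}$, $D\equiv\mathbb R$, $S=\mathbb R^2$ and

$$f(a,b)=\tfrac12(a-1)^2+\tfrac12(b-1)^2.$$

The feasible arcs are the constants. The optimal arc $\tilde x\equiv1$ and the zero quadruple satisfy (a)-(c), and $J^*[0]=0$.

Now let $c$ be the Cantor function, and take $q=(2c-1,0,0,0)$. Then $x^{*\prime}=0$ and $m_q=0$ almost everywhere, so

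$$J^*[q]=-f^*(-1,-1)=1>J^*[0].$$

Thus (a)-(c) do not imply that a quadruple maximizes $J^*$ over arcs of bounded variation.

Moreover, $(x^*(0),-x^*(1))=(-1,-1)=\nabla f(0,0)$. Hence $q$ satisfies (a)-(c) with the nonoptimal arc $x\equiv0$. So Theorems 8.1 and 5.1 of [4] both fail as printed, even for continuous adjoint arcs.

### 5.2. A problem that requires a jump.

Let $T=2$, $F\equiv[-1,1]$, $S=\mathbb R^2$, $D(t)=[-2|t-1|,+\infty)$ and $f(a,b)=a+b$. Take $\tilde x(t)=-|t-1|$, let $x^*=1$ on $[0,1)$ and $x^*=-1$ on $[1,2]$, and let the other multipliers vanish. Conditions (a)-(c) hold. So does (d), because its integral equals $-2y(1)\le0$. By Theorem 4.1 the pair is optimal, with common value $-2$.

No absolutely continuous adjoint arc satisfies (a)-(c) with $\tilde x$. Indeed, $\tilde x(t)$ is interior to $D(t)$ for $t\ne1$, so (a) forces $v^*=0$ and $x^{*\prime}=0$ almost everywhere. On the other hand, (c) forces $x^*(0)=1$ and $x^*(2)=-1$.

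### 5.3. The converse requires equal values.

Let $T=1$, $F\equiv\{0\}$, $D\equiv\mathbb R$ and $f(a,b)=\frac12(a^2+b^2)$. Take the convex set

$$S=\{(a,b):b>a\}\cup\{(1,1)\},$$

which is allowed because [4] does not require $S$ to be closed. The only feasible arc is $\tilde x\equiv1$, and its cost is $1$.

Replacing $S$ by its closure changes neither $J^*$ nor $\widehat J$, but it makes $x\equiv0$ feasible with cost $0$. By (6), the values of (PC\*) and $(\mathrm{PC}^*_{BV})$ are therefore at most $0$, and the zero quadruple attains $0$. The primal and dual problems thus have solutions but different values. This optimal pair violates (c), since $(0,0)\notin\partial f(1,1)$. Hence equality of the values cannot be dropped from Theorem 3.1 or Theorem 4.1.
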